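\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Stochastic Impulse Controls with Changing Running Costs:\\ The Limit of Small Impulse Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} In the impulse control problem of Cao and Yong, every impulse starts a new running cost, which is paid until the terminal time. We ask what happens when the impulse cost is multiplied by a small number $\e$. The state is a uniformly elliptic diffusion whose bounded Lipschitz coefficients are not changed by the impulses, and the impulses are unconstrained. Each running cost vanishes only at the origin and is comparable there to $\gamma(|x|)$, with $\gamma$ nondecreasing. We show that the value has the exact order $\big(\int_0^1 r\,dr/\max\{\gamma(r),\e\}\big)^{-1}$, so quadratic costs are critical. For locally quadratic costs and continuous, possibly random, coefficients, the value is asymptotic to $Y(0)/\log(1/\e)$, where $Y$ solves a backward stochastic differential equation with a square-root generator. This equation also determines the exponential growth of the number of impulses under all asymptotically optimal controls. For Brownian motion and the cost $|x|^p$ with $0<p<2$, the value tends to a positive limit at the exact rate $\e^{1-p/2}$, and every optimal control of the limit problem has infinitely many impulses, accumulating at the terminal time.

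\medskip
\noindent{\bf Keywords.} Optimal impulse control, changing running costs, small cost asymptotics, backward stochastic differential equations, chattering.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 93C27, 49N25, 60G40, 60H10.

\section{Introduction}

Throughout, $W(\cdot)$ is a $d$-dimensional standard Brownian motion on a complete probability space $(\Omega,\F,\PP)$, $\{\F_s\}$ is its augmented natural filtration, and $T>0$ is fixed.

Consider a firm that wants to hold a fluctuating position at a target level, and corrects the position by signing contracts. Each contract stays on the books until time $T$, and its counterparty charges the firm whenever the position is off target. A correction therefore removes the present deviation but makes all later deviations more expensive. If the fee for signing a contract is small, can the firm follow its target at a small total cost? With one fixed running cost the answer is clearly yes. When the running costs accumulate, the answer depends on the shape of the charge near the target.

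Here is the precise formulation. An impulse control $\xi(\cdot)$ consists of stopping times $0=\tau_0\le\tau_1\le\tau_2\le\cdots$ with values in $[0,T]\cup\{\infty\}$, and $\F_{\tau_j}$-measurable vectors $\xi_j\in\R^n$, $j\ge1$. The number of running costs in force at time $s$ is
$$N(s)=\#\{j\ge0:\tau_j\le s\},\qquad N(0-)=1.$$
The control is admissible if $N(T)<\infty$ a.s. The deviation from the target satisfies
\begin{equation}\label{state}
X(s)=x_0+\int_0^sb(r,X(r))\,dr+\int_0^s\sigma(r,X(r))\,dW(r)+\sum_{j\ge1}\xi_j\1_{\{\tau_j\le s\}},
\end{equation}
and the cost functional is
\begin{equation}\label{cost}
J_\e(\xi(\cdot))=\E\Big[\int_0^TG(s)\,ds+\e\!\!\sum_{j\ge1,\ \tau_j\le T}\!\!\ell(\tau_j,\xi_j)+h(X(T))\Big],\qquad
G(s)=\!\!\sum_{j\ge0,\ \tau_j\le s}\!\!g(\tau_j,s,X(s)).
\end{equation}
Functionals of this form were introduced by Cao--Yong \cite{CY}. In their general model an impulse may also add a drift and a diffusion term. We take these additions to be zero; see Remark \ref{stacked} for a reason.

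\medskip
{\bf Problem (IC)$_\e$.} Determine the behavior, as $\e\downarrow0$, of $V_\e=\inf_{\xi(\cdot)}J_\e(\xi(\cdot))$ and of the controls that nearly attain it.
\medskip

Two features separate this problem from the classical one, in which only the term $j=0$ of $G$ is present.

\smallskip
$\bullet$ Besides its fee, an impulse has an implicit price, namely the running cost that it creates. This price depends on the future control and does not carry the factor $\e$.

\smallskip
$\bullet$ The running cost remembers all past impulse moments, and their number is unbounded as $\e\downarrow0$.
\smallskip

For impulse control in general we refer to Bensoussan--Lions \cite{BL}. The classical small cost limit is well understood. See Atkinson--Wilmott \cite{AW} and Altarovici--Muhle-Karbe--Soner \cite{AMS} for portfolio choice, Fukasawa \cite{Fu} and Gobet--Landon \cite{GL} for discrete hedging, and Cai--Rosenbaum--Tankov \cite{CRT1,CRT2} for general tracking problems. The last two papers are the closest to ours. They allow a random weight on the running cost, but the weight does not depend on the control. For the cost $|x|^p$ the optimal order is then $\e^{p/(p+2)}$. The leading coefficient is myopic: one solves an ergodic problem with frozen coefficients at each instant and integrates over time. To our knowledge, the limit has not been studied for \eqref{cost}.

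Our first contribution is the order of $V_\e$ for elliptic dynamics and running costs comparable to a function $\gamma(|x|)$ (Theorem \ref{order}). In particular, $V_\e\to0$ if and only if $\int_0^1r\,dr/\gamma(r)=\infty$.

The second contribution is the sharp constant for locally quadratic costs with continuous random coefficients (Theorem \ref{main}). The classical rate $\sqrt\e$ becomes $1/\log(1/\e)$. The constant is not myopic, being given by a backward stochastic differential equation (BSDE, for short). It does not depend on $\ell$, and it involves $g(\tau,s,\cdot)$ only on the diagonal $\tau=s$.

The third contribution describes the limit problem for Brownian motion and subquadratic power costs (Theorem \ref{chatter}). Its optimal controls chatter, as in the deterministic example of Fuller \cite{Ful}; see \cite{CGPT} for the regularization of deterministic chattering by a small cost on the variation of the control. For Brownian motion started at $0$, with $g=|x|^p$ and $h=0$, the three theorems give
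$$V_\e-V_0\asymp\e^{1-p/2}\ \text{ with }V_0>0\quad(p<2),\qquad
V_\e\sim\frac{n^2T^2}{(2n+4)\log(1/\e)}\quad(p=2),\qquad
V_\e\asymp\e^{1-2/p}\quad(p>2).$$
Here $\asymp$ means that the ratio of the two sides stays between positive constants.

Several tools come from earlier work. The ellipsoids and quartic test functions in Section 3 are those of \cite{AW,AMS,GL,CRT2}. Treating a pathwise budget constraint by a BSDE and a martingale multiplier is familiar from optimal liquidation \cite{AJK}. In Section 4, the scaling recursion and its parabolic boundaries follow Rabi--Moustakides--Baras \cite{RMB}, who treat a fixed quadratic cost and finitely many resets. Moment inequalities like Lemma \ref{jensen} are used in \cite{Fu}.

Sections 2, 3 and 4 prove the three theorems in this order. Section 5 contains concluding remarks.

\section{The Order of the Value}

Let $\Delta_*[0,T]=\{(\tau,s):0\le\tau\le s\le T\}$. The maps $b$, $\sigma$ and $g$ may be random. They are jointly measurable, and progressively measurable in the variable $s$. The maps $\ell$ and $h$ are Borel. We fix constants $0<\kappa\le K$ and introduce the following assumptions.

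\medskip
{\bf(H1)} The maps $b:[0,T]\times\R^n\to\R^n$ and $\sigma:[0,T]\times\R^n\to\R^{n\times d}$ are bounded by $K$ and $K$-Lipschitz in $x$, and $\sigma\sigma^\top\ge\kappa I$. Moreover, $\kappa\le\ell(\tau,\xi)\le K(1+|\xi|)$ and $h\ge h(0)=0$.

\medskip
{\bf(H2)} There is a continuous nondecreasing function $\gamma$ on $[0,1]$, with $\gamma(0)=0<\gamma(r)$ for $r>0$, such that for $(\tau,s)\in\Delta_*[0,T]$,
$$g(\tau,s,x)\ge\kappa\gamma(|x|\wedge1)\quad(x\in\R^n),\qquad g(\tau,s,x)\le K\gamma(|x|)\quad(|x|\le1).$$

We write $\A\psi=b\cdot\nabla\psi+\frac12\tr(\sigma\sigma^\top D^2\psi)$. A {\it reset} is an impulse that moves the state to $0$. The letter $C$ denotes a positive constant, independent of $\e$ and of the control, whose value may change between occurrences.

\begin{theorem}\label{order}
Let {\rm(H1)--(H2)} hold, and put
$$\Psi(\e)=\int_0^1\frac{r\,dr}{\gamma(r)\vee\e}.$$
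Then $C^{-1}\le\Psi(\e)V_\e\le C$ for all small $\e>0$. In particular, $V_\e\to0$ if and only if $\int_0^1r\,dr/\gamma(r)=\infty$.
\end{theorem}

For $\gamma(r)=r^p$, the order of $V_\e$ is $1$, $1/\log(1/\e)$ or $\e^{1-2/p}$, according as $p<2$, $p=2$ or $p>2$. For $\gamma(r)=r^2\log(e/r)$ it is $1/\log\log(1/\e)$.

\begin{proof}
For $v>0$ let $\rho(v)=\max\{r\in[0,1]:\gamma(r)\le v\}>0$. Then
\begin{equation}\label{rho}
\rho(v)^2=\int_0^12r\1_{\{\gamma(r)\le v\}}\,dr.
\end{equation}

{\it Upper bound.} Let $c=(T+1)/(2\Psi(\e))$, so that $c\ge\e$. For the integers $i\ge0$ with $2^i\le c/\e$, put $r_i=\rho(2^{-i}c)$ and $l_i=2^ir_i^2$. The powers $2^i$ not exceeding a number $y$ have sum at least $y-1$. Hence \eqref{rho} gives
$$\sum_il_i\ge\int_0^12r\Big(\frac c{\gamma(r)\vee\e}-1\Big)dr=T.$$
Cut $[0,T]$ into consecutive intervals of lengths $l_0,l_1,\dots$, shortening the last one. Reset at the left endpoint of each interval and at $T$. In the $i$-th interval, also reset whenever $|X|$ reaches $r_i$.

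Since $\A|x|^2\le C$ on the unit ball, It\^o's formula bounds the expected number of resets in the $i$-th interval by $1+Cl_i/r_i^2\le C2^i$. So on this interval $\E N(s)\le C2^i$ and $\E G(s)\le K\gamma(r_i)\E N(s)\le Cc$. The impulses are bounded, and their cost is at most $C\e\,\E N(T)\le Cc$. Thus $V_\e\le Cc$.

{\it Lower bound.} Choose $\alpha>0$ with $\frac12\kappa\alpha^2-K\alpha\ge1$, and a nonnegative $F\in C_c^2(\R)$ equal to $e^{\alpha(y+1)}$ on $[-1,1]$. For $0<r\le1$, the function $\psi_r(x)=r^2F(x_1/r)$ satisfies, with $C_0$ independent of $r$,
\begin{equation}\label{psi}
0\le\psi_r\le C_0r^2,\qquad|\A\psi_r|\le C_0,\qquad\A\psi_r\ge1\ \text{ on }\{|x|\le r\}.
\end{equation}
Fix $\delta\in(0,\frac12]$, and now let $c=\delta/\Psi(\e)$, $\nu=\lfloor c/\e\rfloor$ and $r_k=\rho(c/k)$. By dominated convergence $\e\Psi(\e)\to0$. Also $\Psi(\e)\ge1/(2\gamma(1))$ for $\e\le\gamma(1)$. So for small $\e$ we have $\e\nu\ge c/2$ and $c\le\gamma(1)$, whence $\gamma(r_k)=c/k$. By \eqref{rho}, $\sum_{k=1}^\nu r_k^2\le2c\Psi(\e)=2\delta$.

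Take any control. On $[\tau_{k-1},\tau_k)$ we have $N=k$, and so $G\ge\kappa c$ whenever $|X|>r_k$. With $\theta=\kappa/(1+C_0)$, it follows from \eqref{psi} that
$$G+\theta c\,\A\psi_{r_k}(X)\ge\theta c\qquad\text{on }[\tau_{k-1}\wedge T,\tau_k\wedge T).$$
Applying It\^o's formula on these intervals for $k\le\nu$, we get
\begin{equation}\label{low}
\E\int_0^TG\,ds\ge\theta c\Big(\E[\tau_\nu\wedge T]-C_0\sum_{k=1}^\nu r_k^2\Big).
\end{equation}
On $\{\tau_\nu\le T\}$ the impulses cost at least $\kappa\e\nu\ge\kappa c/2$. Therefore $J_\e\ge c\,[\min\{\theta T,\kappa/2\}-2\theta C_0\delta]$, and it remains to take $\delta$ small.
\end{proof}

\begin{remark}\label{stacked}
Suppose that each impulse also adds a copy of the dynamics, so that $(b,\sigma)$ in \eqref{state} becomes $(Nb,N\sigma)$. Then the value stays away from $0$ for every $\gamma$. Indeed, use $k^{-2}\psi_{r_k}$ in place of $\psi_{r_k}$, with an arbitrary $c\in(0,\gamma(1)]$, and let $\nu\to\infty$. Inequality \eqref{low} becomes $\E\int_0^TG\,ds\ge\theta c\,(T-2C_0\rho(c)^2)$, which is positive for small $c$.
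\end{remark}

\begin{remark}
The quasi-variational inequality in \cite[Section 3]{CY} retains only the running cost $g(\tau_0,\cdot,\cdot)$. In our setting it is therefore the equation of the classical problem. For $n=1$, $b=h=0$, $\sigma=1$, $g=x^2\wedge1$ and $\ell=1+|\xi|$, the classical value is $O(\sqrt\e)$, whereas $V_\e\asymp1/\log(1/\e)$. So that equation does not describe the accumulated cost \eqref{cost}. We use the model of \cite{CY}, but none of its theorems.
\end{remark}

\section{Quadratic Running Costs and a BSDE}

In this section $L=\log(1/\e)$, and we add the following assumption.

\medskip
{\bf(H3)} Condition (H2) holds with $\gamma(r)=r^2$. The process $a(s)=\sigma\sigma^\top(s,0)$ has continuous paths. There are a deterministic modulus of continuity $\omega$ and symmetric $\F_s$-measurable matrices $Q(\tau,s)$, a.s. continuous on $\Delta_*[0,T]$, such that
$$|g(\tau,s,x)-x^\top Q(\tau,s)x|\le\omega(|x|)|x|^2,\qquad|x|\le1.$$

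It follows that $\kappa I\le Q\le KI$. We first identify the limit, then construct controls that approach it, and finally prove a lower bound by duality.

\subsection{The limit problem}

Let $B(s)$ be the positive definite solution of
\begin{equation}\label{B}
4B(s)a(s)B(s)+2\beta(s)B(s)=Q(s,s),\qquad\beta(s)=\tr\big(a(s)B(s)\big).
\end{equation}
Up to normalization, this is the equation of \cite[Lemma 3.1]{GL}. It is equivalent to
$$4a^{1/2}Ba^{1/2}=(\beta^2I+4a^{1/2}Qa^{1/2})^{1/2}-\beta I,$$
where $\beta>0$ is such that the trace of the right-hand side equals $4\beta$. That trace is positive and decreasing in $\beta$. Hence the solution exists, is unique, and depends continuously on $(a,Q)$. So $B$ and $\beta$ are continuous and adapted, with $C^{-1}I\le B\le CI$ and $C^{-1}\le\beta\le C$. For $n=1$ one has $\beta(s)=\sqrt{a(s)Q(s,s)/6}$.

Consider the BSDE
\begin{equation}\label{BSDE}
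dY(s)=-2\beta(s)\sqrt{Y(s)}\,ds+Z(s)\,dW(s),\qquad Y(T)=0.
\end{equation}
It has the trivial solution $Y=0$, but we need a different one. Let $\mathcal Y$ be the set of continuous adapted processes $Y$ such that $Y(s)/(T-s)^2$ lies between two positive constants.

\begin{lemma}\label{Ylemma}
Let {\rm(H1)} and {\rm(H3)} hold. Then \eqref{BSDE} has a unique solution with $Y\in\mathcal Y$. For $s<T$ put
$$\bar\Lambda(s)=1-\exp\Big(-\int_0^s\frac{\beta(r)}{\sqrt{Y(r)}}\,dr\Big),\qquad\bar\mu(s)=\frac{\sqrt{Y(s)}}{1-\bar\Lambda(s)}.$$
Then $\bar\Lambda'=\beta/\bar\mu$, and $\bar\Lambda$ extends continuously by $\bar\Lambda(T)=1$. On each $[0,T']$ with $T'<T$, the process $\bar\mu^2$ is a continuous martingale lying between two positive constants. Moreover,
\begin{equation}\label{Y0}
Y(0)=\E\int_0^T\beta\bar\mu\,ds=\E\int_0^T\frac{\beta^2}{\bar\Lambda'}\,ds.
\end{equation}
\end{lemma}

\begin{proof}
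The set $\mathcal Y$ is complete for Thompson's metric $\big\|\sup_{s<T}|\log(Y_1(s)/Y_2(s))|\big\|_{L^\infty}$. The map $\Gamma Y(s)=\E[\int_s^T2\beta\sqrt Y\,dr\,|\,\F_s]$ sends $\mathcal Y$ into itself, and $Y_1\le cY_2$ implies $\Gamma Y_1\le\sqrt c\,\Gamma Y_2$. So $\Gamma$ is a contraction with ratio $\frac12$. Together with martingale representation, this gives existence and uniqueness.

The formula for $\bar\Lambda'$ is immediate. Since $\beta/\sqrt Y\asymp(T-s)^{-1}$, we have $\bar\Lambda(T-)=1$ and the bounds on $\bar\mu$. With $u=1-\bar\Lambda$, It\^o's formula gives
$$d(Y/u^2)=u^{-2}Z\,dW,\qquad d(Y/u)=-\beta\bar\mu\,ds+u^{-1}Z\,dW.$$
The first identity proves the martingale property. The second proves \eqref{Y0}, because $\E[Y(s)/u(s)]=\E[\sqrt{Y(s)}\,\bar\mu(s)]\le C(T-s)\sqrt{Y(0)}\to0$ as $s\uparrow T$.
\end{proof}

The main result of this section is as follows.

\begin{theorem}\label{main}
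Let {\rm(H1)} and {\rm(H3)} hold. Then
$$\lim_{\e\downarrow0}\,\log(1/\e)\,V_\e=Y(0).$$
Moreover, if $\xi^\e(\cdot)$ are admissible controls with $J_\e(\xi^\e(\cdot))/V_\e\to1$, then their counting processes satisfy
\begin{equation}\label{growth}
\sup_{s\in[0,T]}\Big|\frac{\log N^\e(s)}{\log(1/\e)}-\bar\Lambda(s)\Big|\to0\qquad\text{in probability.}
\end{equation}
\end{theorem}

The mechanism is the following. Letting $\log N$ grow at speed $L\lambda$ costs $\beta^2/(L\lambda)$ per unit time, whatever the size of $N$. The fee matters only by keeping $N$ below about $1/\e$, that is, by imposing the budget $\int_0^T\lambda\,ds\le1$ on each path. As $N$ grows exponentially, almost all running costs in force are recent, which is why only $Q(s,s)$ appears.

\begin{remark}
By \eqref{Y0}, $\int_0^T\beta/\bar\mu\,ds=1$ and the Cauchy--Schwarz inequality,
$$Y(0)\ge\E\Big[\Big(\int_0^T\beta\,ds\Big)^2\Big].$$
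Equality forces $\bar\mu\equiv\sqrt{Y(0)}$, and then $\int_0^T\beta\,ds$ is deterministic. Conversely, if this integral is deterministic, then $Y(s)=(\int_s^T\beta\,dr)^2$ and $\bar\Lambda(s)=\int_0^s\beta\,dr/\int_0^T\beta\,dr$. For constant $\beta$, \eqref{growth} reads $N^\e(s)=\e^{-s/T+o(1)}$. In the classical problem with running cost $x^\top Q(s,s)x$ and $\ell=1$, the ergodic problem with frozen coefficients has value $2\sqrt\e\,\beta(s)$; see \cite[Example 2.2]{CRT2}. There, no forecast of $\beta$ is needed at leading order.
\end{remark}

Both halves of the proof use the same test functions. Let $f(z)=1-((1-z)^+)^2$. Given a time $t$ and numbers $w,\mu>0$, put
\begin{equation}\label{Phi}
\Phi(x)=\frac{\mu^2}{wL}\,f\Big(\frac{wL}\mu\,x^\top B(t)x\Big),\qquad\mathcal E=\{x:wL\,x^\top B(t)x<\mu\}.
\end{equation}
We only use $w$ bounded below and $\mu$ bounded above by positive constants. Then
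$$0\le\Phi\le\frac{\mu^2}{wL},\qquad|\nabla\Phi|\le CL^{-1/2},\qquad|D^2\Phi|\le C,\qquad wL|x|^2\le C\ \text{ on }\mathcal E.$$
On $\mathcal E$, differentiation and \eqref{B} give $\frac12\tr(a(t)D^2\Phi)=2\mu\beta(t)-wL\,x^\top Q(t,t)x$. Also $Q(t,t)\ge2\beta(t)B(t)$. Hence, at any time $s$,
\begin{align}
&\big|\A\Phi(x)+wL\,x^\top Q(t,t)x-2\mu\beta(t)\big|\le C\big(|a(s)-a(t)|+L^{-1/2}\big),&&x\in\mathcal E,\label{inside}\\
&\A\Phi(x)=0,\qquad wL\,x^\top Q(t,t)x\ge2\mu\beta(t),&&x\notin\mathcal E.\label{outside}
\end{align}
Since $f$ is $C^1$ and piecewise $C^2$, the It\^o--Tanaka formula shows that It\^o's formula applies to $\Phi(X)$, with the convention $f''(1)=0$.

\subsection{Construction of controls}

\begin{proposition}\label{upper}
Let {\rm(H1)} and {\rm(H3)} hold. Then $\limsup_{\e\downarrow0}LV_\e\le Y(0)$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,\frac13)$ and a continuous function $\chi:[0,T]\to[0,1]$ vanishing near $T$. Put
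$$\lambda=(1-3\eta)\chi\bar\Lambda'+\eta/T,\qquad\mu=\beta/\lambda.$$
These processes are continuous, adapted, and lie between positive constants, and $\int_0^T\lambda\,ds\le1-2\eta$. We shall show that
\begin{equation}\label{goal}
\limsup_{\e\downarrow0}LV_\e\le\E\int_0^T\mu\beta\,ds=\E\int_0^T\frac{\beta^2}\lambda\,ds.
\end{equation}
The proposition then follows from \eqref{Y0}, on letting $\chi\uparrow1$ and then $\eta\downarrow0$.

{\it Step 1: the control.} Choose $C_1$ such that $\A(x^\top B(t)x)\le C_1$ for $|x|\le1$ and all $t$. Put $R=2C_1T/\eta$ and $\nu=\e^{-(1-\eta)}$. All impulses are resets, and $\tau_1=0$. For $k\ge2$ let
$$B_k=B(\tau_{k-1}),\qquad\mu_k=\mu(\tau_{k-1})\ \text{ if }k\le\nu,\qquad\mu_k=R\ \text{ if }k>\nu.$$
Let $\tau_k$ be the first time after $\tau_{k-1}$ at which $z(s)=kL\,X(s)^\top B_kX(s)/\mu_k$ reaches $1$. A last reset at $T$ removes the terminal cost. By construction $NL|X|^2\le C$. Hence $|X|\le1$ and $LG\le C$ for small $\e$.

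The process $N+z$ is continuous at the resets in $(0,T)$, and its drift is at most $CL\nu+C_1LN/R$. Stop at $\tau_k$, apply Gronwall's inequality, and let $k\to\infty$. This gives
$$\E N(T)\le CL\nu e^{\eta L/2}=CL\e^{-1+\eta/2}.$$
Thus the control is admissible, and its impulse cost is $o(1/L)$.

{\it Step 2: the number of impulses.} Let $\zeta=T\wedge\inf\{s:N(s)>\nu\}$. We write $o_\PP(1)$ for terms that tend to $0$ in probability, uniformly in $s<\zeta$. Apply It\^o's formula to $X^\top B_kX/\mu_k$ on each $[\tau_{k-1},\tau_k)$, and add. A complete interval contributes $1/(kL)$, and the stochastic integrands are $O(L^{-1/2})$. Hence
\begin{equation}\label{clock}
\frac{\log N(s)}L=\int_0^s\frac{\tr(a(r)B_{N(r)})}{\mu_{N(r)}}\,dr+o_\PP(1).
\end{equation}
The integrand is bounded below by a positive constant, while the left-hand side is constant between impulses. So the length of the longest impulse-free subinterval of $[0,\zeta)$ tends to $0$ in probability. By continuity of $B$ and $\mu$, \eqref{clock} becomes
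\begin{equation}\label{clock2}
\frac{\log N(s)}L=\int_0^s\lambda\,dr+o_\PP(1).
\end{equation}
Since $\int_0^T\lambda\,dr\le1-2\eta$ and $\log\nu=(1-\eta)L$, it follows that $\PP(\zeta<T)\to0$.

{\it Step 3: the running cost.} Put $Q_k=Q(\tau_{k-1},\tau_{k-1})$. For fixed $0<s'<s<T$, \eqref{clock2} shows that $N(s')/N(s)\to0$ in probability. By (H3) and the bound $NL|X|^2\le C$, the bounded quantity $LG(s)-N(s)L\,X(s)^\top Q_{N(s)}X(s)$ therefore tends to $0$ in probability for each $s\in(0,T)$.

On $[\tau_{k-1},\tau_k)$ apply It\^o's formula to \eqref{Phi} with $(t,w,\mu)=(\tau_{k-1},k,\mu_k)$. There $X\in\mathcal E$, and over a complete interval $\Phi(X)$ increases by $\mu_k^2/(kL)$. By \eqref{inside} and Step 2,
$$\int_0^\zeta NL\,X^\top Q_NX\,ds=\int_0^\zeta2\mu\beta\,ds-\sum_{k=2}^{N(\zeta-)}\frac{\mu(\tau_{k-1})^2}{kL}+o_\PP(1).$$
The sum is the integral of the continuous process $\mu^2$ against a measure on $[0,\zeta)$ with distribution function $L^{-1}\log N(s)+O(1/L)$. By \eqref{clock2} it converges in probability to $\int_0^T\mu^2\lambda\,ds=\int_0^T\mu\beta\,ds$. Thus $L\int_0^TG\,ds\to\int_0^T\mu\beta\,ds$ in probability. Bounded convergence gives \eqref{goal}.
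\end{proof}

\subsection{Duality and the lower bound}

Take any family of admissible controls with $J_\e\to0$, and suppress the index $\e$ on $N$. Then
\begin{equation}\label{cap}
\PP(N(T)>1/\e)\le\e\,\E N(T)\le\e+J_\e/\kappa\to0.
\end{equation}
Let $\delta=T/M$ for an integer $M$, and put
$$s_i=i\delta,\qquad\Lambda(s)=1\wedge\frac{\log N(s)}L,\qquad\Lambda_i=\Lambda(s_i-).$$
In particular $\Lambda_0=0$. In this subsection, $o(1)$ denotes a deterministic quantity with $\lim_{\delta\to0}\limsup_{\e\to0}|o(1)|=0$. The multipliers in the next lemma may depend on the part of the budget already spent. This freedom is what will yield \eqref{growth}.

\begin{lemma}\label{dual}
Let {\rm(H1)} and {\rm(H3)} hold, and fix $R>0$. Let $m_i:[0,1]\to(0,R]$ be $\F_{s_i}$-measurable random functions with Lipschitz constant at most $R$. Then
\begin{equation}\label{dualineq}
LJ_\e\ge\E\sum_{i=0}^{M-1}\Big[\int_{s_i}^{s_{i+1}}2\beta(s_i)\sqrt{m_i(\Lambda(s))}\,ds-\int_{\Lambda_i}^{\Lambda_{i+1}}m_i(z)\,dz\Big]-o(1).
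\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta\in(0,\kappa/2)$ and $r_0\in(0,1]$ with $\omega(r_0)\le\eta$. The constants $C$ below do not depend on $\eta$ or $\delta$. Write $Q^i=Q(s_i,s_i)$. Let $\zeta$ be the first time $s<T$ at which either $N(s)>1/\e$ or
$$|a(s)-a(s_i)|+\max_{s_i\le\tau\le s}|Q(\tau,s)-Q^i|\ge\eta,\qquad\text{where }s_i\le s<s_{i+1}.$$
Put $\zeta=T$ if there is no such time. By \eqref{cap} and uniform continuity of the paths, $\PP(\zeta<T)=o(1)$.

Fix $i$, and let $k=N(s_i-)$ and $\vartheta=\kappa/K$. For $j\ge0$, let $I_j$ be the possibly empty stochastic interval of those $s\in[s_i,s_{i+1}\wedge\zeta)$ with $N(s)=k+j$. Put $w_j=\vartheta k+j$ and $z_j=L^{-1}\log(k+j)$. Then $\Lambda=z_j$ on $I_j$.

Suppose that $s\in I_j$ and $|X(s)|\le r_0$. Each of the $k$ old terms of $G$ is at least $\kappa|X|^2\ge\vartheta X^\top Q^iX$. Each of the $j$ new terms is at least $X^\top Q^iX-2\eta|X|^2$. Hence, on $I_j$,
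$$LG\ge(1-2\eta/\kappa)\,w_jL\,X^\top Q^iX\ \text{ if }|X|\le r_0,\qquad LG\ge\kappa r_0^2L\ \text{ if }|X|>r_0.$$
Let $\Phi_j$ be the function \eqref{Phi} with $(t,w,\mu)=(s_i,w_j,\sqrt{m_i(z_j)})$. For $\e$ small, depending on $\eta$, \eqref{inside} and \eqref{outside} give
\begin{equation}\label{pointwise}
LG+\A\Phi_j(X)\ge2\beta(s_i)\sqrt{m_i(\Lambda)}-C\eta\qquad\text{on }I_j.
\end{equation}
The increment of $\Phi_j(X)$ over $I_j$ is at most $m_i(z_j)/(w_jL)$. To add these increments, note that
$$\frac1{w_j}\le\frac1{k+j+1}+\frac{k+1}{w_j^2}\le L(z_{j+1}-z_j)+\frac{k+1}{w_j^2},\qquad\sum_{j\ge0}\frac{k+1}{w_j^2}\le C.$$
If $I_j\ne\emptyset$, then $\Lambda_i=z_0\le z_j\le\Lambda_{i+1}$. Since $z_{j+1}-z_j\le1/L$ and $m_i$ is positive, bounded and Lipschitz, we obtain
$$\sum_{j:\,I_j\ne\emptyset}\frac{m_i(z_j)}{w_jL}\le\int_{\Lambda_i}^{\Lambda_{i+1}}m_i(z)\,dz+\frac CL.$$
Now integrate \eqref{pointwise}, use It\^o's formula, and sum over $j$ and $i$. The resulting stochastic integral has a bounded integrand, so its mean is zero. This gives \eqref{dualineq} with the error $C\eta+C\,\PP(\zeta<T)+C/(\delta L)$. As $\eta$ is arbitrary, the lemma follows.
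\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $0<T_0<T'<T$. Put $\bar m_i=\bar\mu(s_i\wedge T')^2$, $\varphi_i=(T_0-s_i)^+$ and $D_i=\Lambda_i-\bar\Lambda(s_i)$. We apply Lemma \ref{dual} with
$$m_i(z)=\bar m_i-\theta\varphi_i\,\big(z-\bar\Lambda(s_i)\big).$$
Here $\theta\ge0$ is so small, depending on $T_0$ but not on $T'$, that $m_i\ge\bar m_i/2$. Expand the right-hand side of \eqref{dualineq} in $\theta$. The remainder after the linear term is at least $-C_0\theta^2$, where $C_0$ depends on $T_0$ but not on $T'$.

{\it The term of order zero.} The sequence $\bar m_i$ is a martingale, and $\Lambda_{i+1}-\Lambda_i$ is nonnegative and $\F_{s_{i+1}}$-measurable. Since $\Lambda_M\le1$,
$$\E\sum_i\bar m_i(\Lambda_{i+1}-\Lambda_i)\le\E[\bar m_M\Lambda_M]+\E\max_i|\bar m_{i+1}-\bar m_i|\le Y(0)+o(1).$$
So the term of order zero is at least $2\,\E\int_0^{T'}\beta\bar\mu\,ds-Y(0)-o(1)$.

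{\it The linear term.} Let $\widehat D_i=\Lambda_{i+1}-\bar\Lambda(s_i)$. We have $\Lambda\le\Lambda_{i+1}$ on $[s_i,s_{i+1})$, and $\beta(s_i)/\sqrt{\bar m_i}=\bar\Lambda'(s_i)$ whenever $\varphi_i>0$. Hence the coefficient of $\theta$ is at least
$$\E\sum_i\varphi_i\Big[\tfrac12\big(\widehat D_i^2-D_i^2\big)-\widehat D_i\,\delta\bar\Lambda'(s_i)\Big]=\frac12\,\E\sum_i\varphi_i\big(D_{i+1}^2-D_i^2\big)+o(1).$$
The equality holds because $D_{i+1}=\widehat D_i-[\bar\Lambda(s_{i+1})-\bar\Lambda(s_i)]$, and $\bar\Lambda'$ is bounded and continuous on $[0,T']$. As $D_0=0$ and $\varphi_M=0$, summation by parts gives
$$\sum_i\varphi_i\big(D_{i+1}^2-D_i^2\big)=\sum_i(\varphi_i-\varphi_{i+1})D_{i+1}^2=\int_0^{T_0}|\Lambda-\bar\Lambda|^2ds+O(\delta).$$
The last error is uniform, since $\Lambda$ and $\bar\Lambda$ are monotone with values in $[0,1]$.

Let $\e\to0$, then $\delta\to0$, and then $T'\uparrow T$. By \eqref{Y0} we arrive at
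\begin{equation}\label{final}
\liminf_{\e\downarrow0}\Big\{LJ_\e-\frac\theta2\,\E\int_0^{T_0}|\Lambda-\bar\Lambda|^2ds\Big\}\ge Y(0)-C_0\theta^2.
\end{equation}
Take $\theta=0$ and controls with $J_\e\le V_\e+\e$. Together with Proposition \ref{upper}, this proves $LV_\e\to Y(0)$.

If $J_\e/V_\e\to1$, then \eqref{final} gives $\limsup_\e\E\int_0^{T_0}|\Lambda-\bar\Lambda|^2ds\le2C_0\theta$ for all small $\theta>0$. As $T_0$ is arbitrary, $\Lambda\to\bar\Lambda$ in $L^2(\Omega\times[0,T])$. The paths of $\Lambda$ are nondecreasing with values in $[0,1]$, and those of $\bar\Lambda$ increase continuously from $0$ to $1$. So the convergence is uniform in $s$, in probability. In view of \eqref{cap}, this proves \eqref{growth}.
\end{proof}

\section{Subquadratic Running Costs and Chattering}

When $V_\e$ stays away from $0$, the problem remains nontrivial even if impulses are free. We study it under the following assumption.

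\medskip
{\bf(H4)} $d=n$, $b=0$, $\sigma=I$, $x_0=0$, $h=0$, $\ell$ is as in (H1), and $g(\tau,s,x)=|x|^p$ with $0<p<2$.
\medskip

Put $q=1+p/2$ and $\alpha=2/p-1>0$. Impulses at $T$ are now useless, and we write $\tau_k$ for $\tau_k\wedge T$. Problem (IC)$_0$ is to minimize $J_0=\E\int_0^TN|X|^p\,ds$ over all controls with $N(s)<\infty$ for $s<T$, that is, with $\tau_k\uparrow T$. Its value is denoted by $V_0$.

\begin{theorem}\label{chatter}
Let {\rm(H4)} hold. Then $0<V_0<\infty$, and the following assertions hold.

{\rm(i)} There are constants $z_k\in(0,\infty)$ such that the resets at the times
$$\tau_k=\inf\{s>\tau_{k-1}:|X(s-)|\ge z_k\sqrt{T-s}\},\qquad k\ge1,$$
form an optimal control of Problem {\rm(IC)}$_0$.

{\rm(ii)} For every optimal control of Problem {\rm(IC)}$_0$, almost surely, $\tau_k<T$ for all $k$, and $k^{\alpha}(T-\tau_k)$ converges to a finite positive limit.

{\rm(iii)} $V_\e-V_0\asymp\e^{1-p/2}$ as $\e\downarrow0$.
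\end{theorem}

\subsection{One step between impulses}

In this subsection $W$ is defined on $[0,\infty)$. Let $c_p=2n^q/[(p+2)(p+n)]$.

\begin{lemma}\label{jensen}
For $y\in\R^n$ and a bounded stopping time $\theta$,
$$\E\int_0^\theta|y+W|^p\,ds\ge c_p(\E\theta)^q.$$
Equality holds for $y=0$ and the exit time $\theta^t$ from the ball of radius $\sqrt{nt}$. Moreover, $\E\theta^t=t$ and $\E[(\theta^t)^2]=Ct^2$.
\end{lemma}

\begin{proof}
By It\^o's formula, the left-hand side equals $c_pn^{-q}\big(\E|y+W(\theta)|^{2q}-|y|^{2q}\big)$. By Jensen's inequality,
$$\E|y+W(\theta)|^{2q}\ge(|y|^2+n\E\theta)^q\ge|y|^{2q}+(n\E\theta)^q.$$
The claims about $\theta^t$ follow from the same identities and scaling.
\end{proof}

For a control put $S_k=T-\tau_k$. The numbers $t_j=\E[\tau_j-\tau_{j-1}|\F_{\tau_{k-1}}]$, $j\ge k$, add up to $S_{k-1}$. By the strong Markov property, Lemma \ref{jensen}, and the inequalities of Jensen and H\"older,
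\begin{equation}\label{tail}
\E\int_{\tau_{k-1}}^TN|X|^p\,ds\ge c_p\,\E\sum_{j\ge k}jt_j^q\ge c_p\Big(\sum_{j\ge k}j^{-2/p}\Big)^{-p/2}\E S_{k-1}^q\ge C^{-1}k^{1-p/2}\,\E S_{k-1}^q.
\end{equation}

For $A>0$ consider the stopping problem
\begin{equation}\label{U}
U_k(A,y)=\inf_{\theta\le1}\E\Big[k\int_0^\theta|y+W|^p\,ds+A(1-\theta)^q\Big].
\end{equation}
The function $U_k$ is nondecreasing and $1$-Lipschitz in $A$, and continuous and radial in $y$. It is also nondecreasing in $|y|$. Indeed, under the mirror coupling of two Brownian motions, the one that starts closer to the origin is never farther from it than the other.

By scaling, the value of \eqref{U} started at time $s$ is $(1-s)^qU_k(A,y/\sqrt{1-s})$. So the stopping region has the form $\{|y|\ge z\sqrt{1-s}\}$, and its first entrance time, capped at $1$, is optimal (see \cite[Section 2]{PS}). We have $z>0$, since a small deterministic $\theta$ is better than $\theta=0$. We have $z<\infty$, since the cost of $\theta=1$ is unbounded in $y$.

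Every optimal $\theta$ in \eqref{U} satisfies $\theta<1$ a.s. To see this, compare $\theta$ with $\theta\wedge s$, which gives
$$k\,\E\Big[\1_{\{\theta=1\}}\int_s^1|y+W|^p\,dr\Big]\le A(1-s)^q.$$
Dividing by $1-s$ and letting $s\uparrow1$ yields $\E[\1_{\{\theta=1\}}|y+W(1)|^p]=0$, as claimed. In particular, $U_k$ is strictly increasing in $A$.

Define $v_k^0=k\,\E\int_0^1|W|^p\,ds$ and $v_k^{j+1}=U_k(v_{k+1}^j,0)$. Concatenating optimal stopping times, we see that $v_k^j$ is the running cost of a control on $[0,1]$ that starts with $k$ costs in force and uses at most $j$ resets. The argument for \eqref{tail} gives $v_k^j\ge C^{-1}k^{1-p/2}$. Equally spaced resets give $v_k^{k-1}\le Ck^{1-p/2}$. Since $v_k^1\le v_k^0$, induction shows that $v_k^j$ decreases in $j$. Its limit $v_k$ satisfies
\begin{equation}\label{v}
v_k=U_k(v_{k+1},0),\qquad v_k\asymp k^{1-p/2}.
\end{equation}

The next lemma describes all nearly optimal steps.

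\begin{lemma}\label{step}
Let $y\in\R^n$, let $\theta\le1$ be a stopping time, and define $r\ge0$ by
$$\E\Big[k\int_0^\theta|y+W|^p\,ds+v_{k+1}(1-\theta)^q\Big]=v_k+rv_{k+1}.$$
Then, for every $\eta\in[k^{-1/2},1]$,
\begin{equation}\label{moments}
\E\theta^2\le C(k^{-2}+r),\qquad\Big|\E\theta-\frac\alpha k\Big|\le C\Big(\frac\eta k+\frac r\eta\Big),\qquad\E(1-\theta)^q\ge\pi_k-r.
\end{equation}
Here $C$ depends only on $n,p$, and $\pi_k\in(0,1]$ depends only on $n,p,k$.
\end{lemma}

\begin{proof}
Let $e_k=(v_{k+1}/(c_pk))^{2/p}\asymp1/k$ and $\chi(u)=u^q-qu+q-1\ge0$. On $[0,1]$ we have $(1-\theta)^q-1+q\theta\asymp\theta^2$. Lemma \ref{jensen} therefore gives
$$\frac{v_k}{v_{k+1}}+r\ge1-\frac p2e_k+e_k\chi\Big(\frac{\E\theta}{e_k}\Big)+C^{-1}\E\theta^2.$$
On the other hand, test \eqref{U} at $y=0$ with $\theta^{e_k}\wedge1$, whose mean is at least $e_k-Ce_k^2$. This gives
$$\frac{v_k}{v_{k+1}}\le1-\frac p2e_k+Ce_k^2.$$
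Combining the two inequalities, and noting that $r=0$ is attained, we get
\begin{equation}\label{two}
e_k\chi\Big(\frac{\E\theta}{e_k}\Big)+C^{-1}\E\theta^2\le r+Ck^{-2},\qquad\frac{v_k}{v_{k+1}}=1-\frac p2e_k+O(k^{-2}).
\end{equation}
This proves the first bound in \eqref{moments}.

Put $A_k=(c_p/v_k)^{2/p}$. Then $A_{k+1}e_k=k^{-2/p}$, and \eqref{two} gives $A_k-A_{k+1}=k^{-2/p}(1+O(1/k))$. Since $A_k\to0$, summation yields $A_{k+1}=\alpha^{-1}k^{-\alpha}(1+O(1/k))$. Hence $e_k=\alpha/k+O(k^{-2})$. Next, $\chi(u)\ge C^{-1}\min\{|u-1|^2,|u-1|\}$ for $u\ge0$, so $|u-1|\le\eta+C\chi(u)/\eta$. The second bound now follows from \eqref{two}, because $k^{-2}/\eta\le\eta/k$.

Finally,
$$U_k(2v_{k+1},0)\le U_k(2v_{k+1},y)\le v_k+rv_{k+1}+v_{k+1}\E(1-\theta)^q.$$
So the third bound holds with $\pi_k=[U_k(2v_{k+1},0)-U_k(v_{k+1},0)]/v_{k+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{chatter}}

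Take any control, and write $\E_k=\E[\,\cdot\,|\F_{\tau_{k-1}}]$. On $\{S_{k-1}>0\}$ put $\theta_k=(\tau_k-\tau_{k-1})/S_{k-1}$. By the strong Markov property and scaling, Lemma \ref{step} applies to $\theta_k$ under $\E_k$, with $r=r_k\ge0$ given by
\begin{equation}\label{bellman}
\E_k\Big[k\int_{\tau_{k-1}}^{\tau_k}|X|^p\,ds+v_{k+1}S_k^q\Big]=(v_k+r_kv_{k+1})S_{k-1}^q.
\end{equation}
On $\{S_{k-1}=0\}$ put $\theta_k=r_k=0$. If $J_0<\infty$, then \eqref{tail} and \eqref{v} show that $v_{k+1}\E S_k^q\to0$. Summing \eqref{bellman}, we obtain
\begin{equation}\label{regret}
J_0=v_1T^q+\E\sum_{k\ge1}v_{k+1}S_{k-1}^qr_k.
\end{equation}

(i) Let $z_k$ be the threshold of \eqref{U} for $A=v_{k+1}$. The resets in (i) have $r_k=0$ for all $k$. By \eqref{bellman}, $v_{k+1}\E S_k^q\le v_1T^q$, so $\tau_k\uparrow T$, and $J_0\le v_1T^q$. By \eqref{regret}, this control is optimal and $V_0=v_1T^q\in(0,\infty)$.

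\smallskip
(ii) By \eqref{regret}, every optimal control has $r_k=0$ a.s. for all $k$. Each $\theta_k$ is then optimal in \eqref{U}, so by induction $\theta_k<1$ and $S_k>0$ a.s. Lemma \ref{step} with $\eta=k^{-1/2}$ gives
\begin{equation}\label{opt}
\E_k\theta_k=\alpha/k+O(k^{-3/2}),\qquad\E_k\theta_k^2=O(k^{-2}).
\end{equation}
Hence $\sum\theta_k^2<\infty$ a.s., and $\sum(\theta_k-\alpha/k)$ converges a.s. by the martingale convergence theorem. So $k^\alpha S_k=Tk^\alpha\prod_{j\le k}(1-\theta_j)$ has a finite positive limit.

\smallskip
(iii) Let $\nu=\lceil\e^{-p/2}\rceil$, so that $\e\nu\asymp\nu^{-\alpha}\asymp\e^{1-p/2}$. Note that $q\alpha=\alpha+1-p/2$.

For the upper bound, follow the control in (i) up to $\tau_\nu$, and then make $\nu$ equally spaced resets. By \eqref{opt}, $\E_k(1-\theta_k)^q=1-q\alpha/k+O(k^{-3/2})$ for $k\le\nu$, so $\E S_\nu^q\le C\nu^{-q\alpha}$. Every reset has size at most $2\max_{[0,T]}|W|$. Therefore
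$$V_\e-V_0\le C\nu^{1-p/2}\,\E S_\nu^q+C\e\nu\le C\e^{1-p/2}.$$

For the lower bound, take any admissible control with $J_\e<\infty$. We show that it either has a large excess running cost or makes $\nu$ impulses with a probability bounded below. For $k\le\nu$ put
$$P_k=(k+1)^{q\alpha}S_k^q,\qquad H_k=\frac{P_k}{1+P_k},\qquad\eta_k=\max\{k^{-1/2},(k/\nu)^\alpha\}.$$
We have $P_k=P_{k-1}(1+u_k)$, where $1+u_k=(1+1/k)^{q\alpha}(1-\theta_k)^q$. Hence
$$H_k=H_{k-1}\frac{1+u_k}{1+H_{k-1}u_k}\ge H_{k-1}\big[1+(1-H_{k-1})u_k-u_k^2\big].$$
Now $(1-\theta_k)^q\ge1-q\theta_k$ and $|u_k|\le C(1/k+\theta_k)$. So, on $\{S_{k-1}>0\}$, \eqref{moments} bounds both $-\E_ku_k$ and $\E_ku_k^2$ from above by $C(\eta_k/k+r_k/\eta_k)$. Thus, for some constant $C_1$,
\begin{equation}\label{H1}
\E_kH_k\ge(1-C_1\eta_k/k)H_{k-1}-C_1H_{k-1}r_k/\eta_k.
\end{equation}
We use this for $k\ge2C_1$. For the finitely many smaller $k$, we use $H_k\ge(1-\theta_k)^qH_{k-1}$ and the last bound in \eqref{moments}, which give
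\begin{equation}\label{H2}
\E_kH_k\ge\pi_kH_{k-1}-H_{k-1}r_k/\eta_k.
\end{equation}
Since $\sum_{k\le\nu}\eta_k/k\le C$, the product of the factors $\pi_k$ and $1-C_1\eta_k/k$ is at least a constant $c>0$ independent of $\nu$. Moreover, by \eqref{v},
$$H_{k-1}/\eta_k\le k^{q\alpha}S_{k-1}^q(\nu/k)^\alpha\le C\nu^\alpha v_{k+1}S_{k-1}^q.$$
Iterating \eqref{H1}--\eqref{H2} and using \eqref{regret}, we find
$$\PP(\tau_\nu<T)\ge\E H_\nu\ge cH_0-C\nu^\alpha(J_0-V_0),\qquad H_0=\frac{T^q}{1+T^q}.$$
On the other hand, $J_\e-J_0\ge\kappa\e\nu\,\PP(\tau_\nu<T)\ge\kappa\nu^{-\alpha}\,\PP(\tau_\nu<T)$. Since $J_0\ge V_0$, the two inequalities give $J_\e-V_0\ge C^{-1}\nu^{-\alpha}$. \qed

\section{Extensions and Conclusions}

Since the coefficients in Sections 2 and 3 may be random, those results cover systems with an additional uncontrolled factor, such as a stochastic interest rate or volatility, as long as the stated bounds hold. In the notation of \cite{CY}, this corresponds to a cone of impulses of the form $\R^n\times\{0\}$. We have not treated proper cones, for which a reset may be unavailable, or degenerate noise in the controlled coordinates.

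For $p\ne2$ we have found the exact orders but not the leading constants. When $p>2$, we expect old impulses to remain a positive fraction of the total. The constant should then depend on the whole kernel $g(\tau,s,\cdot)$, and not only on its diagonal. This remains open.

To conclude, accumulation of running costs changes the small cost limit of impulse control. Under (H1)--(H2), cheap impulses give cheap tracking exactly when $\int_0^1r\,dr/\gamma(r)$ diverges. Quadratic costs lie on the border of this condition: under (H3) the value vanishes only logarithmically, and the impulses have to be planned over the whole horizon according to the BSDE \eqref{BSDE}.

\end{document}
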